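# THE LIMITS OF LOCAL LINEAR SMOOTHERS USING ASYMMETRIC KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a local linear smoother on $[0,1]^d$ can be improved by the choice of a nonnegative, nonrandom kernel. The regression function and the unknown positive design density are Hölder smooth, and the loss is squared error at a point, truncated at one. We find the exact best rate, at interior points and at vertices, over a class of regular kernels that includes the beta kernels and allows full bandwidth matrices. At an interior point and with enough smoothness, it is $n^{-6/7}$ for $d=1$ and $n^{-2/(1+\sqrt{d+1})}$ whenever $d+1$ is a square, against the usual $n^{-4/(d+4)}$. We also show that for $d\ge3$ no kernel, regular or not, achieves an exponent above $4/\sqrt d+4/d$. With enough smoothness, the best exponent is therefore of exact order $d^{-1/2}$.

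*Key words and phrases:* Asymmetric kernels, bandwidth matrix, local linear smoother, lower bound, saturation, skewing.

## 1. Introduction

A local linear smoother with a symmetric kernel has mean square error of order $n^{-4/(d+4)}$ in $d$ dimensions (Fan (1993), Ruppert and Wand (1994)). Chen (2002) replaced the symmetric kernel by beta and gamma kernels, whose shape varies with the point of estimation, and Genest and Ouimet (2024) extended this to Dirichlet kernels. The rates they report are again the usual ones.

Asymmetry can nevertheless change the rate. Let $p_l$ be the $l$-th moment of Chen's gamma kernel about $x$. For a flat design density, the coefficient of $m''(x)/2$ in the bias is
$$(p_2^2-p_1p_3)/(p_2-p_1^2)=b(x-2b).$$
This differs near the boundary from the coefficient $b(x+2b)$ used by Chen (2002), and it vanishes at $x=2b$. Such a cancellation underlies the skewing method of Choi and Hall (1998), which gives a single univariate fit a bias of third order and the rate $n^{-6/7}$; see also Cheng *et al.* (2000).

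The further gains known to us need more than a choice of kernel. They combine several fits (Choi and Hall (1998), Funke and Hirukawa (2021)), tune a bandwidth matrix to the unknown function (Terrell and Scott (1992), Panknin *et al.* (2021)), or raise the degree of the polynomial (Stone (1980)).

We ask what the kernel alone can achieve. It turns out that the third order is not the limit when $d>1$. We construct a nonnegative kernel which, with bandwidths $h^3,h^5,\ldots,h^{2k+1}$ in $k<d$ directions and $h$ in the others, has bias $O(h^{2k+3})$ for all sufficiently smooth regression functions and design densities. Taking $k$ near $\sqrt d$ raises the exponent of the rate from about $4/d$ to about $2/\sqrt d$.

We then prove two lower bounds. The construction is rate optimal among the regular kernels defined below. For large $d$, arbitrary kernels can improve its exponent by a factor of at most $2+o(1)$. The classical obstruction to high order bias is the sign pattern of the equivalent kernel (Gasser *et al.* (1985), Sidorenko and Riedel (2018)). Our bounds rest on a different one, which arises because the same kernel must serve several design densities.

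Section 2 states the main results and Section 3 gives the construction. Lower bounds for regular and for arbitrary kernels are proved in Sections 4 and 5. Section 6 removes the truncation of the loss from the upper bound. Two lemmas are proved in the Appendix.

## 2. Local linear smoothers based on general kernels

Consider the model
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{2.1}$$
where the $X_i$ are independent with density $f$ on $\mathcal S=[0,1]^d$, and the $\epsilon_i$ are independent $N(0,1)$ variables, independent of the design. Fix $\beta\ge2$ and let $\|\cdot\|_\beta$ be the usual Hölder norm on $\mathcal S$, based on derivatives up to order $\lceil\beta\rceil-1$. Our conditions are
$$\|m\|_\beta\le1,\qquad \|f\|_\beta\le2,\qquad f\ge1/2.\tag{2.2}$$

A *kernel* is any measurable $K:\mathcal S\to[0,\infty)$. It may depend on $n$, $\beta$ and the point $x$, but not on $m$, $f$ or the data. The smoother $\hat m(x)$ is the value of $a_0$ that, together with $a_1$, minimizes
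$$\sum_{i=1}^n\{Y_i-a_0-a_1^T(X_i-x)\}^2K(X_i).$$
Its risk is
$$R_n(K)=\sup_{m,f}E\min[\{\hat m(x)-m(x)\}^2,1].$$
The supremum is over (2.2), and the loss is taken to be 1 if the normal equations are singular. Because of the truncation, our lower bounds are not consequences of the infinite variances found by Seifert and Gasser (1996). They hold a fortiori for the mean square error.

A sequence of kernels, extended by zero outside $\mathcal S$, is called *regular* if, up to a positive factor,
$$K_n(t)=\kappa_n\{H_n^{-1}(t-x)\},\qquad \kappa_n(z)\le C_0e^{-|z|/C_0},\qquad n|\det H_n|\to\infty,\tag{2.3}$$
for some probability densities $\kappa_n$, matrices $H_n$ and constant $C_0$. Under the usual bandwidth conditions, this covers beta kernels and their products. It also covers every bounded compact kernel with a full bandwidth matrix whose window lies in $\mathcal S$.

We fix $x$, and put $q=2$ if $x$ is interior and $q=1$ if $x$ is a vertex of $\mathcal S$. Define
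$$a(s)=\sum_{j=1}^d\max(1,s-qj),\qquad \gamma=\max_{0<s\le\beta}\frac{2s}{2s+a(s)}.\tag{2.4}$$

**THEOREM 1.** *Assume (2.1) and (2.2), and let $x$ be an interior point or a vertex.*

(i) *There is a regular sequence with $R_n(K_n)=O(n^{-\gamma})$, in which $\kappa_n=\kappa$ is a fixed bounded density with compact support.*

(ii) *Every regular sequence satisfies $\liminf n^\gamma R_n(K_n)>0$.*

**THEOREM 2.** *In the same setting, the following hold for all large $n$, simultaneously for all kernels $K$.*

(i) *If $d\ge3$, then $R_n(K)\ge n^{-2\sqrt{2q/d}-2q/d}$.*

(ii) *If $d\le q$ and $\beta\ge q+1$, then $R_n(K)\ge cn^{-\gamma}$ for a constant $c>0$.*

The exponent $\gamma$ is easily evaluated. Where exactly $i$ terms of $a(s)$ exceed 1, we have $a(s)=is+d-i-qi(i+1)/2$. Let $k$ be the largest integer with $k+qk(k+1)/2\le d$. Then $a(s)/s$ is nonincreasing up to $s=q(k+1)+1$ and increasing afterwards. So the maximum in (2.4) is attained at
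$$s=\min\{\beta,\ q(k+1)+1\}\in[2,qd+1].\tag{2.5}$$
For $\beta\ge2\sqrt d+3$ this does not depend on $\beta$. At an interior point we then have
$$\gamma=\frac{4k+6}{d+(k+2)(k+3)},\qquad k=\lfloor\sqrt{d+1}\rfloor-1,$$
which equals $2/(1+\sqrt{d+1})$ when $d+1$ is a square.

Table 1. Rate exponents for $\beta\ge2\sqrt d+3$.

| $d$ | 1 | 2 | 3 | 8 | 15 | $d\to\infty$ |
|---|---|---|---|---|---|---|
| usual, $4/(d+4)$ | 4/5 | 2/3 | 4/7 | 1/3 | 4/19 | $\sim4/d$ |
| $\gamma$, interior | 6/7 | 3/4 | 2/3 | 1/2 | 2/5 | $\sim2/\sqrt d$ |
| $\gamma$, vertex | 4/5 | 2/3 | 3/5 | 8/19 | 12/37 | $\sim\sqrt{2/d}$ |

*Remark 1.* On $[0,1]$ with $\beta\ge3$, Chen's rate $n^{-4/5}$ can be improved to $n^{-6/7}$, and no further, in the interior. It cannot be improved at the endpoints. Asymmetry is essential for any interior gain. A regular kernel symmetric about $x$ has worst case bias at least of order $\|H_n\|^2$ under the uniform design, so by Lemma 1 below it cannot beat $n^{-4/(d+4)}$.

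*Remark 2.* The vertex construction, pointed inwards, works at every $x\in\mathcal S$. So does the proof of Theorem 2(i) with $q=2$. For $\beta\ge2\sqrt d+3$, the best exponent is thus of order $d^{-1/2}$ at every point. Theorem 2(i) is informative only for large $d$. We do not close the asymptotic factor of two between its exponent and $\gamma$, nor determine the exact exponent on the remaining faces of the cube.

From now on we move $x$ to the origin, so that $\mathcal S$ lies in the positive orthant if $q=1$. Positive constants $c$ and $C$ do not depend on $n$, $m$ or $f$. Write $\bar z=(1,z^T)^T$, with coordinates indexed from 0.

For a regular sequence, let $H=H_n$ and $\Delta=|\det H|$, and let $Z$ have density $\kappa_n$. Define $\theta\in\mathbb R^{d+1}$ by
$$E[\bar Zf(HZ)\{m(HZ)-m(0)-\bar Z^T\theta\}]=0.\tag{2.6}$$
Thus $\theta_0$ is the bias of the population fit. The envelope in (2.3) gives
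$$\sup_n\sup_{|u|=1}\Pr(|u^T\bar Z|\le\rho)\to0\quad\text{as }\rho\to0.\tag{2.7}$$
In particular, the eigenvalues of $E\bar Z\bar Z^T$ lie in $[c,C]$. The next lemma is proved in the Appendix.

**LEMMA 1.** *For a regular sequence, $\theta$ is uniformly bounded and $R_n(K_n)\asymp\sup_{m,f}\theta_0^2+(n\Delta)^{-1}$.*

## 3. Upper bounds using skewed kernels

Take $s$ from (2.5), and put
$$e_0=s,\qquad e_j=\max\{1,s-q(d+1-j)\},\quad 1\le j\le d.$$
Then $1=e_1\le\cdots\le e_d\le s\le e_d+q$. Also $e_{j+1}\le e_j+q$ for $1\le j<d$, and $\sum_{j\ge1}e_j=a(s)$. The *weight* of a monomial $z^\alpha$ is $e\cdot\alpha=\sum_{j\ge1}e_j\alpha_j$.

Given a density $\kappa$, let $\Pi\psi=(\Pi_0\psi,\ldots,\Pi_d\psi)$ be the intercept and slopes of the $L^2(\kappa)$ projection of $\psi$ on the affine functions. The unknown design density feeds errors in the slopes back into the intercept, so we need moment conditions on all the coefficients.

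**LEMMA 2.** *There is a bounded density $\kappa$ with compact support such that*
$$\Pi_jz^\alpha=0\quad\text{whenever }0<e\cdot\alpha<e_j,\qquad j=0,\ldots,d.\tag{3.1}$$
*If $q=1$, the coordinates of weight 1 may be given any bounded joint density with compact support.*

PROOF. Let $r$ be the number of $j\ge1$ with $e_j\le q$. For $i=r,\ldots,d$ we construct $(Z_1,\ldots,Z_i)$, with a bounded compactly supported density, and an affine function $P_i$. They will have the following properties for monomials $\psi$ in $z_1,\ldots,z_i$.

(A) $E(P_i\psi)=\psi(0)$ if $\psi$ has weight less than $e_i+q$.

(B) For $1\le j\le i$, the coefficient of $Z_j$ in the regression of $\psi$ on $1,Z_1,\ldots,Z_i$ is zero if $\psi$ has weight less than $e_j$.

*The case $i=r$.* Monomials of weight less than 2 are affine. This gives (B). When $q=1$ it also gives (A), for any density, with $P_r$ the affine function that reproduces values at 0.

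When $q=2$, we have $e_1=\cdots=e_{r-1}=1$ and $e_r\le2$. Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]$ and let $\zeta_1,\zeta_2,\ldots$ be uniform on $[-1,1]$, all independent. Put $\omega(u)=1$ for $u\le1$ and $\omega(u)=(2+\sqrt3)^2$ for $u>1$, so that $E\{(1-\xi)\omega(\xi)\}=0$. Set
$$Z_r=1+\xi,\qquad Z_l=\omega(\xi)^{1/2}\zeta_l\quad(l<r),\qquad P_r=1-\xi.$$
The law of $Z_r$ is the uniform kernel, skewed as in Choi and Hall (1998). We have $EP_r=1$ and $E(P_rZ_r)=E(P_rZ_r^2)=E(P_rZ_l^2)=0$. Every other monomial of weight less than $e_r+2$ contains an odd power of some $z_l$ with $l<r$. This proves (A).

*From $i$ to $i+1$.* Write $Z=(Z_1,\ldots,Z_i)$, and let $\mathcal M$ be the set of monomials in $z_1,\ldots,z_i$ of weight less than $e_{i+1}+q$. They are linearly independent in $L^2$, so there is a polynomial $g$ with
$$E(g\psi)=E(P_i\psi)-\psi(0),\qquad\psi\in\mathcal M.\tag{3.2}$$
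By (A), $g$ is orthogonal to all monomials of weight less than $e_i+q$.

Let $\omega_*=1$ if $q=1$, and $\omega_*=\omega(-\xi)$ if $q=2$. In the second case $E(\omega_*Z_l)=0$ for all $l\le r$. Choose $L$ larger than the maximum of $g^2$ on the support of $Z$, and define
$$W=g(Z)+[3\{L\omega_*-g^2(Z)\}]^{1/2}\zeta_{i+1},\qquad\tau=EW^2,$$
$$Z_{i+1}=\tau+W,\qquad P_{i+1}=P_i-W.$$
The new joint density is bounded and has compact support. Moreover $E(W|Z)=g$ and $E(W^2|Z)=L\omega_*$.

By (3.2), (A) holds for $\psi\in\mathcal M$. The remaining monomials are $z_{i+1}\chi$, where $\chi$ has weight less than $q$. Thus $\chi=1$, or else $q=2$ and $\chi=z_l$ with $l\le r$. In either case
$$E(P_{i+1}Z_{i+1}\chi)=\tau\chi(0)+E(gP_i\chi)-LE(\omega_*\chi).$$
The first and last terms cancel. The middle term vanishes because every monomial of $P_i\chi$ has weight less than $e_i+q$. So (A) holds.

Since $W$ is orthogonal to $1,Z_1,\ldots,Z_i$, the earlier slopes are unchanged. For $\psi$ of weight less than $e_{i+1}\le e_i+q$, the new slope is $E(g\psi)/\tau=0$. So (B) holds.

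At $i=d$, (A) shows that $P_d$ reproduces the values of affine functions at 0, whence $\Pi_0\psi=E(P_d\psi)$ for every $\psi$. As $s\le e_d+q$, (3.1) follows. ∎

PROOF OF THEOREM 1(i). Let
$$h=n^{-1/\{2s+a(s)\}},\qquad H=O\,\mathrm{diag}(h^{e_1},\ldots,h^{e_d}),\qquad K_n(t)=\kappa(H^{-1}t),\tag{3.3}$$
where $O$ is orthogonal with first column $d^{-1/2}(1,\ldots,1)^T$. If $q=1$, take $(Z_1,\ldots,Z_r)$ uniform on the ball of radius $1/(2\sqrt d)$ about $(1,0,\ldots,0)$. For either value of $q$, the window lies in $\mathcal S$ when $n$ is large. Also $(n\Delta)^{-1}=h^{2s}=n^{-\gamma}$. By Lemma 1 it suffices to show that $\theta_0=O(h^s)$ uniformly in $m$ and $f$.

Put $F(z)=f(Hz)/f(0)$ and $M(z)=m(Hz)-m(0)$. Equation (2.6) reads
$$\theta=\Pi(FM)-\mathcal R\theta,\qquad\text{where }\mathcal Ru=\Pi\{(F-1)\bar z^Tu\}.\tag{3.4}$$
Introduce the norm $\|u\|_h=\max_{0\le j\le d}|u_j|h^{-e_j}$. Call a function *graded* if on the support of $\kappa$ it equals
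$$\sum_{\alpha\ne0}c_\alpha h^{e\cdot\alpha}z^\alpha+O(h^s),$$
where the degree, the $c_\alpha$ and the implied constant are uniformly bounded. By (3.1), $\|\Pi\psi\|_h\le C$ for graded $\psi$.

Sums and products of graded functions are graded. Taylor's theorem and $s\le\beta$ show that $F-1$ and $M$ are graded. So is $\bar z^Tu$ when $\|u\|_h\le1$, because then $|u_0|\le h^s$. Hence
$$\|\Pi(FM)\|_h\le C,\qquad\|\mathcal Ru\|_h\le C\|u\|_h.$$
The Euclidean operator norm of $\mathcal R$ is $O(h)$ and $\theta$ is bounded, so iterating (3.4) gives
$$\theta=\sum_{0\le i<\lceil s\rceil}(-\mathcal R)^i\Pi(FM)+O(h^s).$$
Therefore $\|\theta\|_h\le C$, and $|\theta_0|\le Ch^s$. ∎

## 4. Lower bounds for regular kernels

Let $\phi(t)=|t|^2$ if $q=2$, and $\phi(t)=t_1+\cdots+t_d$ if $q=1$. On $\mathcal S$ we have $|t|^q\le\phi(t)\le d$. Let $\mathcal V$ be the space of affine functions. For $g\in\mathcal V$, let $|g|$ be the Euclidean norm of its coefficient vector.

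Consider a finite measure $\mu$ on $\mathcal S$ whose $L^2$ inner product $\langle\cdot,\cdot\rangle$ is nondegenerate on $\mathcal V$, and write $\|\cdot\|$ for its norm. Define $P\in\mathcal V$ and a self-adjoint operator $A$ on $\mathcal V$ by
$$\langle P,g\rangle=g(0),\qquad\langle Ag,g'\rangle=\langle\phi g,g'\rangle,\qquad g,g'\in\mathcal V.$$
The eigenvalues of $A$ lie in $[0,d]$.

We use only $d+1$ design densities. They are $f_\delta\propto1+\delta\phi$, for fixed values $0=\delta_0<\cdots<\delta_d\le1/(2d)$ small enough for (2.2). Put $P_\delta=(I+\delta A)^{-1}P$. The projection of a function $\psi$ on $\mathcal V$ in $L^2(f_\delta\mu)$ takes the value $\langle P_\delta,(1+\delta\phi)\psi\rangle$ at 0.

For a small constant $c_0$, the functions
$$m_{\delta,g}=c_0\,\phi g/(1+\delta\phi),\qquad g\in\mathcal V,\ |g|\le1,\tag{4.1}$$
satisfy (2.2) and vanish at 0. Their projections take the values $c_0\langle AP_\delta,g\rangle$ there.

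The vector $\det(I+\delta A)P_\delta$ is a polynomial in $\delta$ of degree at most $d$. Interpolate it at $\delta_0,\ldots,\delta_d$, divide by $\det(I+\delta A)$, and compare Taylor coefficients at $\delta=0$. This gives
$$A^jP=\sum_{i=0}^dc_{ji}P_{\delta_i},\qquad|c_{ji}|\le C,\qquad0\le j\le d,\tag{4.2}$$
with $C$ free of $\mu$. A small bias under these designs therefore makes all of $\langle AP,g\rangle,\ldots,\langle A^dP,g\rangle$ small. The next lemma shows that $\mu$ must then be thin in several directions.

**LEMMA 3.** *Let the eigenvalues of $A$ be at least $\lambda\in(0,1]$, and let $1\le k\le d$. Suppose that, for some $B>0$ and $\chi\in L^2(\mu)$,*
$$|\langle A^jP,g\rangle|\le B|g|,\qquad g\in\mathcal V,\ 1\le j\le k,\tag{4.3}$$
$$|\langle A^jP,\chi\rangle-I(j=0)|\le\tfrac12(\lambda/3)^{k-1},\qquad0\le j<k.\tag{4.4}$$
*Then for each $j\le k$ the space $\mathcal V_j=\mathrm{span}(AP,\ldots,A^jP)$ has dimension $j$, and*
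$$\|g\|\le2B\|\chi\|(3/\lambda)^j|g|,\qquad g\in\mathcal V_j.$$

PROOF. For a polynomial $p$, let $[p]$ be the sum of the absolute values of its coefficients. Let $p\ne0$ be real, of degree at most $j$, with $p(0)=0$. Factor $p=p_1p_2$, where $p_1$ is monic and collects the complex roots of modulus less than $\lambda/2$. Both factors are real, and their degrees satisfy $j_1\ge1$ and $j_2\le k-1$. We have
$$[p_1]\le(3/2)^{j_1},\qquad[p_2]\le|p_2(0)|(3/\lambda)^{j_2},\qquad|p_1(u)|\ge(\lambda/2)^{j_1}\ \text{ for }u\ge\lambda.$$
The second inequality and (4.4) give $|\langle p_2(A)P,\chi\rangle|\ge|p_2(0)|/2$. Hence $g=p(A)P$ satisfies
$$\|g\|\ge(\lambda/2)^{j_1}\|p_2(A)P\|\ge\frac{(\lambda/2)^{j_1}|p_2(0)|}{2\|\chi\|}\ge\frac{(\lambda/3)^j[p]}{2\|\chi\|}.$$
In particular $g\ne0$, so $\dim\mathcal V_j=j$. On the other hand, (4.3) gives
$$\|g\|^2=\langle p(A)P,g\rangle\le B[p]\,|g|.$$
Dividing this by the previous bound completes the proof. ∎

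PROOF OF THEOREM 1(ii). Let $\mu$ be the law of $HZ$, and let $h_1\le\cdots\le h_d=h$ be the singular values of $H$. Since $E|HZ|^2\le d$, we have $h\le C$. Put $B=C_1R_n(K_n)^{1/2}$ with $C_1$ large. By Lemma 1, (4.1) and (4.2), condition (4.3) holds with $k=d$, and
$$\sup|\theta_0|\le B,\qquad(n\Delta)^{-1}\le B^2.\tag{4.5}$$
We need consider only those $n$ for which $B<1$.

There is a unit vector $u$ with $|HZ|\ge h|u^TZ|$. By (2.7), $\langle Ag,g\rangle\ge ch^q\|g\|^2$ on $\mathcal V$, so we may take $\lambda=ch^q\le1$. We claim that
$$h_k\le CBh^{-qk},\qquad k=1,\ldots,d.\tag{4.6}$$
If $B>\frac12(\lambda/3)^{k-1}$, this follows from $h_k\le h\le C$. Otherwise (4.4) holds with $\chi=1$, and Lemma 3 gives $\|g\|\le CBh^{-qk}|g|$ on a subspace of dimension $k$. For $g(t)=g(0)+v^Tt$ we also have
$$\|g\|^2\ge c\{h^2g(0)^2+|H^Tv|^2\}.$$
The $k$-th smallest eigenvalue of the quadratic form in braces is $h_k^2$. The min-max principle now gives (4.6).

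Next we show that $h^\beta\le CB$. Take the uniform design and
$$m(t)=c(\rho h)^\beta\psi\{t/(\rho h)\},$$
where $\psi$ is smooth, is supported in the unit ball, and has $0\le\psi\le\psi(0)=1$. As $\|P\|\le C$, (2.7) shows that for a small fixed $\rho$,
$$|\langle P,m\rangle|\le Cm(0)\Pr(|HZ|\le\rho h)^{1/2}\le m(0)/2.$$
Hence $|\theta_0|\ge ch^\beta$, as required.

We can therefore write $B=(ch)^s$ for some $s\in(0,\beta]$, which may depend on $n$. From (4.6),
$$\Delta\le C\prod_{k=1}^d\min(h,Bh^{-qk})\le CB^{a(s)/s}.$$
With (4.5), this gives $n^{-1}\le CB^{2+a(s)/s}\le CB^{2/\gamma}$. Thus $B^2\ge cn^{-\gamma}$. ∎

## 5. Lower bounds for arbitrary kernels

An arbitrary kernel may have many scales, or give a few observations overwhelming weight. The fit then need not be close to its population version. We therefore apply Lemma 3 to a weighted sample, provided by the following lemma. Its proof, given in the Appendix, uses the $d$-dimensional form of the determinant identity (5.1) of Chen (2002). No constant in this section depends on $K$.

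**LEMMA 4.** *Let $0<B=B_n\to0$. For all large $n$ and every kernel with $R_n(K)\le B^2$, there are $N=8n$ distinct points $T_i\in\mathcal S$ with the following properties. With $w_i=K(T_i)$, the measure $\mu$ placing mass $w_i$ at $T_i$ is nondegenerate on $\mathcal V$, and:*

(a) *$|\langle A^jP,g\rangle|\le CB|g|$ for $g\in\mathcal V$ and $1\le j\le d$;*

(b) *$\sum_i\{w_i(A^jP)(T_i)\}^2\le CB^2$ for $0\le j\le d$;*

(c) *$\min_i|T_i|\ge cn^{-1/d}$;*

(d) *every subset $\Omega$ of $\mathcal S$ cut out by at most $2d$ polynomial inequalities of degree at most 3 contains at most $C\{n\,\mathrm{vol}(\Omega)+\log n\}$ of the points.*

*The constants depend only on $d$ and $\beta$.*

PROOF OF THEOREM 2(i). Put
$$y=1+\sqrt{2d/q},\qquad k=\lfloor y\rfloor\le d,\qquad B=n^{-qy/d}.$$
Suppose that $R_n(K)\le B^2$. Take the points of Lemma 4, ordered so that $w_1\ge w_2\ge\cdots$. By (c) we may take $\lambda=cn^{-q/d}$.

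Let $J=\lfloor n^{1/d}\rfloor$, and let $\chi$ be the indicator of $\{T_i:i>J\}$. By (a) with $g=1$, (b) and the Cauchy–Schwarz inequality,
$$|\langle A^jP,\chi\rangle-I(j=0)|\le CB\sqrt J,\qquad0\le j<k.$$
Since $B\lambda^{1-k}\le Cn^{-1/d}$, condition (4.4) holds for large $n$. In particular $\|\chi\|>0$. Apply Lemma 3 and orthonormalize along $\mathcal V_1\subset\cdots\subset\mathcal V_k$. This gives $g_1,\ldots,g_k$ with orthonormal coefficient vectors and
$$\|g_j\|\le C\|\chi\|n^{-q(y-j)/d}.$$

Choose $L>J$ to maximize $Lw_L$ over $J<L\le N$. Then
$$\|\chi\|^2=\sum_{i>J}w_i\le Lw_L(1+\log N),$$
and so
$$\frac1L\sum_{i\le L}g_j^2(T_i)\le\frac{\|g_j\|^2}{Lw_L}\le Cn^{-2q(y-j)/d}\log n.$$
By Markov's inequality, at least $L/2$ of the points lie in
$$\Omega=\{t\in\mathcal S:|g_j(t)|\le\eta_j,\ j\le k\},\qquad\eta_j=Cn^{-q(y-j)/d}\sqrt{\log n}.$$

The set $\{u\bar t:1\le u\le2,\ t\in\Omega\}\subset\mathbb R^{d+1}$ has volume at least $\mathrm{vol}(\Omega)$. It lies in a fixed ball and in $k$ orthogonal slabs of widths $4\eta_j$. Hence $\mathrm{vol}(\Omega)\le C\prod_j\eta_j$. Now
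$$\frac qd\sum_{j=1}^k(y-j)\ge\frac{q\,y(y-1)}{2d}>1,$$
so $n\,\mathrm{vol}(\Omega)\to0$. Property (d) then gives $n^{1/d}\le L\le C\log n$, which is false for large $n$. ∎

PROOF OF THEOREM 2(ii). Here a quantitative form of the classical sign argument is enough. We have $\gamma=2(q+1)/\{2(q+1)+d\}$. Suppose that $R_n(K)\le B^2$ with $B=\eta n^{-\gamma/2}$, and apply Lemma 4.

Let $l_i=w_iP(T_i)$ and $g=P/|P|$. Then $\sum l_i=1$, and $l_i$ has the sign of $g(T_i)$ whenever it is nonzero. So (a) gives
$$\sum_i|l_i|\,\phi(T_i)|g(T_i)|=\langle AP,g\rangle\le CB.$$
The set $\Omega=\{t\in\mathcal S:\phi(t)|g(t)|\le2CB\}$ therefore has $\sum_{T_i\in\Omega}|l_i|\ge1/2$. By (b), it contains at least $cB^{-2}$ points.

The part of $\Omega$ in the shell $\rho/2<|t|\le\rho$ has volume at most $C\min(\rho^d,B\rho^{d-1-q})$. Indeed, either the gradient of $g$ has norm at least $c$, or $|g(t)|\ge1/2$ throughout $\mathcal S$. Summing over dyadic $\rho$ and using $d\le q$ gives $\mathrm{vol}(\Omega)\le CB^{d/(q+1)}$. By (d),
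$$\eta^{-2}n^\gamma\le C\{\eta^{d/(q+1)}n^\gamma+\log n\}.$$
This is false for a small fixed $\eta$ and large $n$. ∎

## 6. Finite sample variance

The kernel (3.3) has a small window, which may contain too few design points. Chen's (2002) idea of matching the support of the kernel to that of the curve removes this difficulty, and with it the need to truncate the loss.

**THEOREM 3.** *In the setting of Theorem 1, the smoother with kernel $\kappa(H^{-1}t)+n^{-3}$ on $\mathcal S$, with $\kappa$ and $H$ as in (3.3), satisfies*
$$\sup_{m,f}E\{\hat m(0)-m(0)\}^2=O(n^{-\gamma}).$$

PROOF. Use $\hat G$ and $\hat S$ from the proof of Lemma 1, and keep $\theta$ unchanged. The added constant increases $\hat G$ by a nonnegative definite matrix. It changes $\hat S$ by $O(n^{-1})$ in $L^2$, because $\|H^{-1}\|\le n^{1/2}$ and $\Delta^{-1}\le n$.

Let $\mathcal E$ be the event that the original $\hat G$ has smallest eigenvalue at least $c$. By (A.1), its contribution to the mean square error is $O(n^{-\gamma})$. Bernstein's inequality gives $\Pr(\mathcal E^c)\le C\exp(-cn^\gamma)$.

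Let $\nu$ be the smallest eigenvalue of $\sum\bar X_i\bar X_i^T$. The weighted sum of squares of the fitted values is at most that of the responses, so
$$\hat m(0)^2\le Cn^3\nu^{-1}\sum Y_i^2.$$
For any block of $d+1$ design points, $\nu\ge cD^2$, where $D$ is the determinant of their vectors $\bar X_i$. Now $|D|$ is the product of the $d$ successive distances of a point from the affine span of its predecessors. Hence $\Pr(|D|\le u)\le Cu^{1/d}$. Using $6d$ disjoint blocks gives $\Pr(\nu\le u)\le Cu^3$, and so $E\nu^{-2}\le C$ for large $n$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Cn^4\Pr(\mathcal E^c)^{1/2}=o(n^{-\gamma})$. ∎

## Appendix

PROOF OF LEMMA 1. The matrix $E\{f(HZ)\bar Z\bar Z^T\}$ has eigenvalues in $[c,C]$ and $m$ is bounded, so $\theta$ is bounded. With $U_i=H^{-1}X_i$, define
$$\hat G=\frac1{n\Delta}\sum\kappa_n(U_i)\bar U_i\bar U_i^T,\qquad\hat\Gamma=\frac1{n\Delta}\sum\kappa_n^2(U_i)\bar U_i\bar U_i^T,$$
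$$\hat S=\frac1{n\Delta}\sum\kappa_n(U_i)\bar U_i\{Y_i-m(0)-\bar U_i^T\theta\}.$$
When $\hat G$ is nonsingular,
$$\hat m(0)-m(0)=\theta_0+(\hat G^{-1}\hat S)_0.\tag{A.1}$$
By (2.3), all entries of $\hat G$, $\hat\Gamma$ and $\hat S$ have variance $O\{(n\Delta)^{-1}\}$. By (2.6), $E\hat S=0$.

The eigenvalues of $E\hat G$ lie in $[c,C]$. So do those of $E\hat\Gamma$, by (2.7) and the Cauchy–Schwarz inequality on a large fixed ball. By Chebyshev's inequality the same holds for $\hat G$ and $\hat\Gamma$, with other constants, outside an event of probability $O\{(n\Delta)^{-1}\}$. Thus
$$E\min[\{\hat m(0)-m(0)-\theta_0\}^2,1]\le C(n\Delta)^{-1},$$
again counting a singular fit as 1. It follows that
$$R_n\le C\{\sup\theta_0^2+(n\Delta)^{-1}\},\qquad\sup\theta_0^2\le C\{R_n+(n\Delta)^{-1}\}.$$
Outside the exceptional event, $\hat m(0)$ is conditionally normal given the design, with variance
$$(n\Delta)^{-1}(\hat G^{-1}\hat\Gamma\hat G^{-1})_{00}\ge c(n\Delta)^{-1}.$$
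Hence $R_n\ge c(n\Delta)^{-1}$, which completes the proof. ∎

PROOF OF LEMMA 4. We use the following hypercontractive inequality. Let $Q$ be a polynomial of degree at most $d+1$ in the indicators of a random subset of $\{1,\ldots,M\}$. Suppose either that the indicators are independent with means in $[1/8,7/8]$, or that the subset is uniform among those of a fixed size between $M/8$ and $7M/8$. Then $EQ^4\le C(EQ^2)^2$, with $C$ depending only on $d$. The first case is in O'Donnell (2014, Chapter 10). The second follows from the logarithmic Sobolev inequality of Lee and Yau (1998); see Filmus and Mossel (2019). In both cases the Paley–Zygmund inequality gives
$$\Pr(|Q|\ge|EQ|/2)\ge c_1>0.\tag{A.2}$$

Let $T_1,\ldots,T_N$ be independent and uniform on $\mathcal S$. Fix $\delta\in\{\delta_0,\ldots,\delta_d\}$ and $g\in\{1,t_1,\ldots,t_d\}$, and attach responses $Y_i=m_{\delta,g}(T_i)+\epsilon_i$. For $v\in[0,1]^N$, put
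$$D(v)=\det\sum_iv_iw_i\bar T_i(1,T_i^T),\qquad Q(v)=\det\sum_iv_iw_i\bar T_i(Y_i,T_i^T).$$
By Cramer's rule, $Q(v)/D(v)$ is the intercept of the fit with weights $v_iw_i$. By the Cauchy–Binet formula, $D$ and $Q$ are homogeneous of degree $d+1$ and affine in each $v_i$, and $D$ has nonnegative coefficients. Write $D_*=D(1,\ldots,1)$.

Retain each index $i$ independently with probability
$$\pi_i=\{1+\delta\phi(T_i)\}/2\in[1/2,3/4].$$
The retained set $\mathcal I$ has at least $2n$ elements with probability $1-o(1)$. In that case, choose a uniform subset $\mathcal J\subset\mathcal I$ of size $n$. The observations indexed by $\mathcal J$ form a sample from (2.1) with design density $f_\delta$. Since $D(1_{\mathcal J})\le D_*$, the bound on the risk gives $\Pr(D_*=0)=o(1)$ and
$$\Pr\{|\mathcal I|\ge2n,\ |Q(1_{\mathcal J})|>uD_*\}\le B^2/u^2,\qquad0<u\le1.$$

We now undo the two selections. Given the data and $\mathcal I$, homogeneity shows that the mean of $Q(1_{\mathcal J})$ is
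$$Q(1_{\mathcal I})\prod_{i=0}^d\frac{n-i}{|\mathcal I|-i},$$
and the product is at least $9^{-d-1}$ for large $n$. Given the data, the mean of $Q(1_{\mathcal I})$ is $Q(\pi)$. Also $D(\pi)\ge2^{-d-1}D_*$. Applying (A.2) conditionally at each of the two stages yields
$$\Pr\{D_*=0\ \text{ or }\ |Q(\pi)/D(\pi)|>Cu\}\le c_1^{-2}B^2/u^2+o(1).\tag{A.3}$$

Given the $T_i$ with $D_*>0$, the ratio $Q(\pi)/D(\pi)$ is normal. Its mean is $c_0\langle AP_\delta,g\rangle$ and its variance is at least $\sum_i\{w_iP_\delta(T_i)\}^2$. If a normal variable lies in $[-z,z]$ with probability above $1/2$, then its mean is at most $z$ in absolute value and its standard deviation is at most $2z$.

Take $u=C_2B$ in (A.3), with $C_2$ a large constant. By Markov's inequality, with probability at least $3/4$ the points satisfy $D_*>0$ and
$$|\langle AP_\delta,g\rangle|\le CB,\qquad\sum_i\{w_iP_\delta(T_i)\}^2\le CB^2$$
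for all $(d+1)^2$ choices of $(\delta,g)$. Linearity in $g$ and (4.2) give (a) and (b).

For small $c$, a union bound shows that (c) holds with probability at least $3/4$. The sets in (d) form a Vapnik–Chervonenkis class. For such a class, the relative deviation inequality (Boucheron *et al.* (2005), Theorem 5.1) shows that, with probability tending to one, the number $N_\Omega$ of points in $\Omega$ satisfies
$$N_\Omega-N\,\mathrm{vol}(\Omega)\le C(N_\Omega\log N)^{1/2}$$
for every $\Omega$. This implies (d). All four properties therefore hold together with positive probability. ∎
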